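\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\Pi_{\mathrm S}}
\newcommand{\PG}{\Pi_{\mathrm G}}
\newcommand{\kS}{\kappa_{\mathrm S}}
\newcommand{\pay}{\mathsf{p}}
\DeclareMathOperator{\sech}{sech}

\begin{document}

\title{Less Than a Bit of Secrecy:\\ Exact Key Thresholds for Gaussian Source Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alice describes a memoryless Gaussian source to Bob over a public link of rate $R$, using a shared secret key. Eve sees the message and the past source symbols. The payoff is Eve's mean squared error minus Bob's. Song, Cuff and Poor showed that one bit of key per symbol gives the same payoff as an unlimited key, and they left smaller key rates open. Here the least key rate with this property is determined for every $R>0$. If Eve also sees Bob's past outputs, it is an explicit constant $\kappa\approx0.696$ bit, independent of $R$. If she does not, it is the value of a transport problem between two Rayleigh laws, and it increases strictly with $R$ to $\kappa$. For $R\geq3$ bits, this transport problem is solved up to one scalar parameter. For all positive key rates up to one bit, the optimal payoff is also found within absolute constant factors.
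\end{abstract}

\section{Introduction}
We replace the sufficient condition of Song, Cuff and Poor \cite{scp} for secure compression of a Gaussian source, one bit of key per symbol, by a condition that is necessary and sufficient. Two conclusions stand out. About $0.696$ bit is always enough, and no smaller constant works at all communication rates. Moreover, the saving comes from giving up symmetry: Eve should be made to confuse a large value with a \emph{small} value of the opposite sign.

Perfect secrecy in the sense of Shannon \cite{shannon} takes a key as long as the compressed message. Yamamoto \cite{yamamoto} proposed to judge a cipher by the distortion it forces on the eavesdropper. By that standard, a key of negligible rate defeats an eavesdropper who sees only the message \cite{cheap}. Cuff \cite{globecom,allerton} obtained a more demanding standard by disclosing the past of the system to her, and Schieler and Cuff \cite{sc} gave the single-letter regions for finite alphabets. For a Gaussian source, \cite[Theorem 3]{scp} attains the best possible payoff by publishing the magnitude of Bob's reconstruction and encrypting its sign. The same paper shows that jointly Gaussian auxiliaries are suboptimal, and it gives numerical curves for key rates below one bit. Later, Satpathy and Cuff \cite{satpathy} found the tradeoff between communication and key when the source, the reconstruction and the public variable are required to be jointly Gaussian. One-bit reflection schemes were also developed for control systems \cite{agarwal}. We know of no earlier determination of the key rate that the best payoff requires.

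In this paper, we first show that any sequence of codes approaching the best payoff splits a Gaussian law, in the limit, into laws of mean zero. We then find the cheapest splitting. Several ingredients have antecedents. Concavity is used in \cite[Section IV-B]{sc} to restrict attention to extreme posteriors. The correspondence between two-point zero-mean mixtures and couplings of size-biased laws appears in Pinelis \cite[Section 3.3]{pinelis}. He studies the most symmetric mixture, and he also mentions the reversed one that we use. Optimality of the decreasing coupling for a supermodular cost is classical \cite{css}, and nested pairings also arise in Bayesian persuasion \cite{kcw}. When Eve sees only the past source, our cost is neither supermodular nor submodular, and a separate analysis is needed. We identify an optimal coupling for $R\geq3$ bits and an asymptotically optimal one as $R\to0$. Below the thresholds we obtain bounds and an asymptotic formula, but not the exact curve.

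\section{Problem Setup}
Rates are in nats unless bits are named. We write $h$ for the binary entropy function, and $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The payoff in \cite{scp} is normalized by the source variance, so we may take $X^n$ to be i.i.d.\ $\mathcal N(0,1)$.

The key $K$ is independent of $X^n$ and uniform on at most $e^{nR_s}$ values. Alice draws a message $M$, with at most $e^{nR}$ values, from a kernel $P_{M|X^n,K}$. Bob draws $Y^n$ from a kernel $P_{Y^n|M,K}$. Eve knows the code and forms $Z_i$ from $M$ and side information $S_i$. The payoff of the code is
\[
\inf_{\text{Eve}}\ \frac1n\sum_{i=1}^n\E\big[(Z_i-X_i)^2-(Y_i-X_i)^2\big].
\]

\begin{defn}
A triple $(R,R_s,\Pi)$ is achievable if some sequence of codes with rates $(R,R_s)$ has payoffs whose lower limit is at least $\Pi$. The optimal payoff at $(R,R_s)$ is the largest $\Pi$ for which $(R,R_s,\Pi)$ is in the closure of the achievable set.
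\end{defn}

\subsection{The Two Eavesdroppers}
We use the names given in \cite{scp}. Under \textbf{causal source awareness}, $S_i=X^{i-1}$, and the optimal payoff is $\PS(R,R_s)$. Under \textbf{causal general awareness}, $S_i=(X^{i-1},Y^{i-1})$, and it is $\PG(R,R_s)$. Eve can always output zero, and Bob's distortion is at least $e^{-2R}$. Hence
\begin{equation}\label{ceiling}
\PG(R,R_s)\leq\PS(R,R_s)\leq1-e^{-2R}.
\end{equation}
The result of \cite{scp} is that both inequalities are equalities when $R_s\geq\ln2$.

\subsection{Single-Letter Quantities}
Call $(X,U,V,Y)$ \emph{admissible} if $X\sim\mathcal N(0,1)$, $\E Y^2<\infty$, the variables $U,V$ take values in standard Borel spaces, and $X-(U,V)-Y$ is a Markov chain. Its rate and payoff are
\[
r=I(X;U,V),\qquad \pay=1-\E\big[\E[X|U]^2\big]-\E(X-Y)^2.
\]
Its key rate is $k=I(X;V|U)$ under source awareness and $k=I(X,Y;V|U)$ under general awareness.

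For finite alphabets, \cite[Theorem 1]{sc} states that the closed achievable region is the union, over such Markov chains, of the triples with $R\geq r$, $R_s\geq k$, and $\Pi$ at most the expected payoff against Eve's best function of $U$. The next lemma carries over to the Gaussian source the parts of that theorem that we need.

\begin{lem}\label{single}
(a) Every code with rates $(R,R_s)$ and finite payoff yields an admissible tuple with the same payoff, with $r\leq R$, and with $k\leq R_s$.

(b) If an admissible tuple has a finite-valued $V$ and has $Y=\E[X|U,V]$, then
\[
\PS\big(r,I(X;V|U)\big)\geq\pay,\qquad \PG\big(r,H(V|U)\big)\geq\pay.
\]
\end{lem}

\begin{proof}
(a) Let $\xi$ be an independent uniform time index. Take $X=X_\xi$, $Y=Y_\xi$, $U=(\xi,M,S_\xi)$ and $V=K$. The Markov chain holds, and Eve's best estimate is $\E[X|U]$. Also
\[
nR\geq I(X^n;M|K)=\sum_iI(X_i;M,K,X^{i-1})=\sum_iI(X_i;M,K,S_i)=nr.
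\]
By the chain rule, $nk$ equals $I(X^n;K|M)$ in the first scenario and $I(X^n,Y^n;K|M)$ in the second. Both are at most $nR_s$.

(b) Let $\bar U$ be a finite quantization of $U$. Let $\bar X$ be the conditional mean of $X$ given its cell in a finite partition into intervals, and put $\bar Y=\E[\bar X|\bar U,V]$. Then $I(\bar X;\bar U,V)\leq r$. Refine the partitions so that they generate the Borel sets. Since $V$ is finite-valued, martingale convergence gives
\[
I(\bar X;V|\bar U)\to I(X;V|U),\qquad I(\bar X,\bar Y;V|\bar U)\leq H(V|\bar U)\to H(V|U).
\]
It also shows that the quantized payoff $\E\bar Y^2-\E[\E[\bar X|\bar U]^2]$ tends to $\pay$.

Apply \cite[Theorem 1]{sc} to the source $\bar X$, with Eve confined to a finite grid on the convex hull of its range. Rounding a conditional mean to the grid costs her at most the square of the mesh, so this restriction is immaterial as the mesh tends to zero.

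Now run the resulting code on the quantization of $X^n$. Given $\bar X^n$, the errors $X_i-\bar X_i$ have mean zero and are independent of each other and of $(M,Y^n)$. The law of the $i$th error depends only on $\bar X_i$. So $X^{i-1}$ tells Eve nothing about $X_i$ beyond $\bar X^{i-1}$. Replacing $\bar X_i$ by $X_i$ adds $\E(X-\bar X)^2$ to both distortions, which leaves the payoff unchanged. Taking the closure completes the proof.
\end{proof}

\section{Key Thresholds of the Rate-Payoff Regions}
Fix $R>0$ and put
\[
\sigma^2=e^{2R}-1.
\]
From now on, $G$ is standard normal, and $N$ is a standard normal noise independent of the channel input and of $U$. The entropy of a law that is not discrete is $+\infty$.

\subsection{Structure of Optimal Codes}
The optimal payoff is a supremum, so a converse must cover codes that only approach it. The following lemma does this by compactness.

\begin{lem}\label{rigid}
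If $\PS(R,R_s)=1-e^{-2R}$, there is a pair $(G,U)$ with $\E[G|U]=0$ and $I(G;\sigma G+N|U)\leq R_s$. If $\PG(R,R_s)=1-e^{-2R}$, there is a pair $(G,U)$ with $\E[G|U]=0$ and $H(G|U)\leq R_s$.
\end{lem}

\begin{proof}
Let $D=e^{-2R}$. Lemma \ref{single}(a) gives admissible tuples $(X_\ell,U_\ell,V_\ell,Y_\ell)$ with $r_\ell\leq R+o(1)$, $k_\ell\leq R_s+o(1)$ and $\pay_\ell\geq1-D-o(1)$. Put $W_\ell=\E[X_\ell|U_\ell,V_\ell]$ and $D_\ell=\E(X_\ell-W_\ell)^2$. By the Markov chain,
\begin{equation}\label{split}
\pay_\ell=1-\E\big[\E[X_\ell|U_\ell]^2\big]-D_\ell-\E(W_\ell-Y_\ell)^2.
\end{equation}
Since $D_\ell\geq e^{-2r_\ell}$, it follows that
\begin{equation}\label{three}
D_\ell\to D,\qquad \E\big[\E[X_\ell|U_\ell]^2\big]\to0,\qquad \E(W_\ell-Y_\ell)^2\to0.
\end{equation}
The relative entropy of the law of $(U_\ell,V_\ell,X_\ell-W_\ell)$ with respect to $P_{U_\ell,V_\ell}\otimes\mathcal N(0,D)$ is
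\begin{equation}\label{kl}
r_\ell-R+\tfrac12(D_\ell/D-1).
\end{equation}
It is nonnegative and at most $o(1)$, so it tends to zero.

Let $\nu_\ell$ be the conditional law of $(X_\ell,W_\ell,Y_\ell)$ given $U_\ell$. View it as a random point in the space of probability measures on $\mathbb R^3$, with the weak topology. The measures whose second moment is at most a given constant form a compact set, and the expected second moments of the $\nu_\ell$ are bounded. So the laws of $(\nu_\ell,X_\ell,W_\ell,Y_\ell)$ are tight. Let $(U,X,W,Y)$ be a limit in law along a subsequence. For bounded continuous $F$ and $f$, the identity
\[
\E[F(\nu_\ell)f(X_\ell,W_\ell,Y_\ell)]=\E\Big[F(\nu_\ell)\int f\,d\nu_\ell\Big]
\]
passes to the limit. Thus the random measure $U$ is the conditional law of $(X,W,Y)$ given $U$.

By \eqref{three}, $Y=W$ almost surely. By \eqref{kl} and Pinsker's inequality, $X-W$ is $\mathcal N(0,D)$ and independent of $(U,W)$. Since $X$ is standard normal, characteristic functions give $W\sim\mathcal N(0,1-D)$. By \eqref{three} and uniform integrability,
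\[
\E[XF(U)]=\lim\E[X_\ell F(\nu_\ell)]=0.
\]
Hence $\E[W|U]=\E[X|U]=0$.

Mutual information is a nonnegative, weakly lower semicontinuous function of the joint law \cite{posner}. Apply this to $\nu_\ell$ and use the portmanteau theorem. Under source awareness, data processing then gives
\[
R_s\geq\liminf I(X_\ell;W_\ell|U_\ell)\geq I(X;W|U).
\]
Under general awareness it gives
\[
R_s\geq\liminf I(Y_\ell;W_\ell|U_\ell)\geq I(Y;W|U)=H(W|U).
\]
Take $G=W/\sqrt{1-D}$ and $N=(X-W)/\sqrt D$, so that $X=\sqrt D(\sigma G+N)$.
\end{proof}

\subsection{Two-Point Pairing}
For $a,b>0$, let $P_{a,b}$ be the law of mean zero on $\{a,-b\}$. It gives mass $b/(a+b)$ to $a$. Let $J(a,b)=I(W;W+N)$ for $W\sim P_{a,b}$. Define two symmetric costs,
\begin{align}
c(a,b)&=\Big(\frac1a+\frac1b\Big)J(a,b),\label{cost}\\
c^\infty(a,b)&=\Big(\frac1a+\frac1b\Big)h\Big(\frac b{a+b}\Big)
=\frac1a\ln\Big(1+\frac ab\Big)+\frac1b\ln\Big(1+\frac ba\Big).\label{costinf}
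\end{align}
Let $\Gamma$ be the set of laws of pairs $(A,B)$ in which each coordinate has the Rayleigh density $ae^{-a^2/2}$, $a>0$. This set is weakly compact, so the expectation of any nonnegative continuous cost attains its minimum on it.

\begin{lem}\label{pair}
For every $R>0$,
\begin{align*}
\PS(R,R_s)=1-e^{-2R}&\iff R_s\geq\frac{\sigma}{\sqrt{2\pi}}\min_\Gamma\E\,c(\sigma A,\sigma B),\\
\PG(R,R_s)=1-e^{-2R}&\iff R_s\geq\frac1{\sqrt{2\pi}}\min_\Gamma\E\,c^\infty(A,B).
\end{align*}
\end{lem}

\begin{proof}
For $W\sim P$, let $\mathcal F(P)$ be $I(W;\sigma W+N)$ in the first scenario and $H(W)$ in the second. In both cases the claimed threshold is the minimum over $\gamma\in\Gamma$ of
\[
\mathcal K(\gamma)=\frac1{\sqrt{2\pi}}\int\Big(\frac1a+\frac1b\Big)\mathcal F(P_{a,b})\,\gamma(da,db).
\]

For the converse, take $(G,U)$ from Lemma \ref{rigid}, and let $P_u$ be the law of $G$ given $U=u$. Its positive and negative parts have the same mean $m_u$. If $m_u=0$, then $P_u=\delta_0$, and we omit such $u$ below. Otherwise
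\[
P_u=P_u(\{0\})\,\delta_0+\iint_{a,b>0}\frac{a+b}{m_u}\,P_{a,b}\;P_u(da)P_u(-db),
\]
as one checks on each half-line. Define
\[
\gamma(da,db)=\sqrt{2\pi}\;\E\Big[\frac{ab}{m_U}P_U(da)P_U(-db)\Big].
\]
Both marginals have density $\sqrt{2\pi}\,a\phi(a)$, so $\gamma\in\Gamma$. Revealing the component of a mixture cannot increase entropy, or mutual information across a fixed channel. Therefore $R_s\geq\E\mathcal F(P_U)\geq\mathcal K(\gamma)$.

For achievability, take any $\gamma\in\Gamma$. Draw $U=(a,b)$ from
\[
\frac1{\sqrt{2\pi}}\Big(\frac1a+\frac1b\Big)\gamma(da,db),
\]
which is a probability measure because $\E[1/A]=\sqrt{\pi/2}$. Then draw $G$ from $P_{a,b}$. On each half-line $G$ has density $\phi$, and $\E[G|U]=0$. Set
\[
V=\operatorname{sgn}G,\qquad X=e^{-R}(\sigma G+N),\qquad Y=e^{-R}\sigma G.
\]
The pair $(U,V)$ determines $G$. Hence $Y=\E[X|U,V]$, $r=R$ and $\pay=1-e^{-2R}$. The key rate in Lemma \ref{single}(b) is $\mathcal K(\gamma)$ in either scenario.
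\end{proof}

The scheme of \cite{scp} is the coupling $A=B$. To prove that other couplings are optimal, we use a local form of the standard dual argument for supermodular costs. Subscripts on a cost denote partial derivatives. An \emph{upper set} is a subset of $(0,\infty)^2$ that is closed under increasing either coordinate.

\begin{lem}\label{dual}
Let $f$ be a symmetric $C^2$ function on $(0,\infty)^2$. Let $T$ be a decreasing $C^1$ involution of $(\theta,\infty)$, where $\theta\geq0$, with fixed point $\mu$. For $a>\theta$ put
\[
\Psi(a)=\tfrac12f(\mu,\mu)+\int_\mu^af_1(x,T(x))\,dx.
\]
Then $f(a,T(a))=\Psi(a)+\Psi(T(a))$. Suppose also that $f_{12}\geq0$ on an upper set $\mathcal S$ containing the graph of $T$. Then $f(a,b)\geq\Psi(a)+\Psi(b)$ for all $(a,b)\in\mathcal S$ with $a,b>\theta$.
\end{lem}

\begin{proof}
The two sides of the identity agree at $\mu$, and by symmetry they have the same derivative. Consequently
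\[
f(a,b)-\Psi(a)-\Psi(b)=\int_{T(b)}^a\int_{T(x)}^bf_{12}(x,y)\,dy\,dx.
\]
If $a\geq T(b)$, both integrals run forward, over points on or above the graph. If $a<T(b)$, both run backward, over points with $x\geq a$ and $y\geq b$. In each case these points lie in $\mathcal S$.
\end{proof}

\subsection{Optimal Payoff under Causal General Awareness}
Define
\begin{equation}\label{kappa}
\tau(a)=\sqrt{-2\ln\big(1-e^{-a^2/2}\big)},\qquad
\kappa=2\int_0^\infty\phi(a)\ln\Big(1+\frac a{\tau(a)}\Big)\,da.
\end{equation}
Numerically, $\kappa\approx0.4826$ nat, or $0.696$ bit.

\begin{thm}\label{general}
For every $R>0$, the optimal payoff under \textbf{causal general awareness} satisfies
\[
\PG(R,R_s)=1-e^{-2R}\quad\text{if and only if}\quad R_s\geq\kappa.
\]
Moreover, $\kappa<\ln2$.
\end{thm}

\begin{proof}
For a Rayleigh variable $A$, the variable $e^{-A^2/2}$ is uniform on $(0,1)$. So $\tau$ is a decreasing involution that preserves the Rayleigh law. Its fixed point is $\mu=\sqrt{2\ln2}$. From \eqref{costinf},
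\begin{equation}\label{derinf}
c^\infty_1=-\frac1{a^2}\ln\Big(1+\frac ab\Big),\qquad c^\infty_{12}=\frac1{ab(a+b)}>0.
\end{equation}
Lemma \ref{dual} gives a decreasing function $\Psi$ with $c^\infty(a,b)\geq\Psi(a)+\Psi(b)$ everywhere, and with equality when $b=\tau(a)$.

For $a<\mu$ we have $|\Psi'(a)|\leq1/(a\mu)$, so the positive part of $\Psi(A)$ is integrable. So is the negative part, because $\Psi(a)\geq-\Psi(\tau(a))$. Every coupling in $\Gamma$ therefore satisfies
\[
\E\,c^\infty(A,B)\geq2\E\Psi(A)=\E\,c^\infty(A,\tau(A))=\sqrt{2\pi}\,\kappa.
\]
The last step uses \eqref{costinf} and the exchangeability of $(A,\tau(A))$. Lemma \ref{pair} now gives the threshold. Finally, $\kappa$ is an average of the binary entropies $h(\tau(a)/(a+\tau(a)))$, and these are less than $\ln2$ except at $a=\mu$.
\end{proof}

\subsection{Optimal Payoff under Causal Source Awareness}
\begin{thm}\label{source}
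For every $R>0$, the optimal payoff under \textbf{causal source awareness} satisfies $\PS(R,R_s)=1-e^{-2R}$ if and only if
\begin{equation}\label{kS}
R_s\geq\kS(R)\triangleq\frac1{\sqrt{2\pi}}\min_\Gamma\E\Big[\Big(\frac1A+\frac1B\Big)J(\sigma A,\sigma B)\Big].
\end{equation}
The function $\kS$ is strictly increasing and tends to $\kappa$ as $R\to\infty$. In particular, a key rate $R_s$ attains the payoff $1-e^{-2R}$ for all $R>0$ if and only if $R_s\geq\kappa$.
\end{thm}

\begin{proof}
The threshold is that of Lemma \ref{pair}. Write $c^\sigma(a,b)=\sigma c(\sigma a,\sigma b)$ for the cost in \eqref{kS}. The mutual information of a nondegenerate binary input in Gaussian noise increases strictly with the gain, and it tends to the input entropy \cite{gsv}. So $c^\sigma$ increases strictly to $c^\infty$ at every point. Using the optimal coupling for a larger $\sigma$ at a smaller $\sigma$ shows that $\kS$ is strictly increasing. Using $(A,\tau(A))$ shows that $\kS<\kappa$.

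Let $\gamma_\sigma$ be optimal couplings, and let $\gamma\in\Gamma$ be their weak limit along some sequence $\sigma\to\infty$. For each fixed $s>0$,
\[
\sqrt{2\pi}\lim_{R\to\infty}\kS(R)\geq\liminf\int c^s\,d\gamma_\sigma\geq\int c^s\,d\gamma.
\]
As $s\to\infty$, the right side increases to $\int c^\infty d\gamma\geq\sqrt{2\pi}\,\kappa$.
\end{proof}

Thus the two eavesdroppers, who cannot be distinguished at one bit of key, have different thresholds at every finite $R>0$.

\section{High-Rate and Low-Rate Special Cases}
We now look for the minimizer in \eqref{kS}. At high rates, it pairs small values with their reflections and pairs all other values in reverse order. For $\theta>0$, let $T_\theta(a)=a$ when $a\leq\theta$. When $a>\theta$, define $T_\theta(a)>\theta$ by
\begin{equation}\label{Ttheta}
e^{-a^2/(2\sigma^2)}+e^{-T_\theta(a)^2/(2\sigma^2)}=e^{-\theta^2/(2\sigma^2)}.
\end{equation}
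This involution preserves the law of $\sigma A$. Two lemmas describe the cost $c$. The first concerns its values on the diagonal, for which we write
\[
j(x)=J(x,x),\qquad g(x)=\tfrac12c(x,x)=j(x)/x.
\]

\begin{lem}\label{diag}
(a) For fixed $a+b$, the cost $c(a,b)$ is nondecreasing in $|a-b|$. In particular, $c(a,b)\geq2g((a+b)/2)$.

(b) The function $g$ is increasing and concave on $(0,1/\sqrt2]$.

(c) For all $x>0$, $g(x)\leq\min\{x/2,(\ln2)/x\}$. On $[0.6,2.85]$, $g(x)>0.24$. For $x\geq2.85$, $g(x)\geq0.68/x$.
\end{lem}

\begin{proof}
(a) Let $d=a+b$ and $p=b/d$. A Bernoulli($p$) variable observed with gain $x$ in unit Gaussian noise has minimum mean squared error (MMSE) $p(1-p)\eta(p,x)$, where
\[
\eta(p,x)=\int\frac{\phi(z-x)\phi(z)}{p\phi(z-x)+(1-p)\phi(z)}\,dz.
\]
The derivative of mutual information with respect to the squared gain is half the MMSE \cite{gsv}. Since $1/a+1/b=1/(p(1-p)d)$, this gives
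\[
c(a,b)=\frac1d\int_0^dx\,\eta(p,x)\,dx.
\]
The function $\eta$ is convex in $p$ and symmetric about $p=1/2$, which proves (a).

(b) Let $m(s)$ be the MMSE of a uniform sign at signal-to-noise ratio $s$, so that $j'(x)=xm(x^2)$. Let $M_2\in[0,1]$ and $M_3$ be the second and third central moments of the posterior. Then $m=\E M_2$, and \cite[Proposition 9]{gwsv} gives $m'=-\E M_2^2$ and $m''=\E[2M_2^3-M_3^2]$. Hence
\[
j''=m+2x^2m'\geq(1-2x^2)m,\qquad j'''=6xm'+4x^3m''\leq(8x^2-6)\,x\,\E M_2^2.
\]
So $j'$ is increasing and concave on $(0,1/\sqrt2]$. The same holds for $g(x)=\int_0^1j'(xt)\,dt$.

(c) The upper bounds follow from $j\leq\frac12\ln(1+x^2)$ and $j\leq\ln2$. Next,
\[
m(x^2)=\eta(1/2,2x)=e^{-x^2/2}\,\E\sech(xN).
\]
Jensen's inequality gives $\E\sech(xN)\geq1/\E\cosh(xN)=e^{-x^2/2}$. Since $\int\sech=\pi$, we also have $x\,\E\sech(xN)\leq\sqrt{\pi/2}$. So $xe^{-x^2}\leq j'(x)\leq\pi\phi(x)$, and integration gives
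\begin{equation}\label{jlower}
j(x)\geq\tfrac12\big(1-e^{-x^2}\big),\qquad j(x)\geq\ln2-\pi\bar\Phi(x).
\end{equation}
On $[0.6,1]$, the first bound gives $g(x)\geq x/2-x^3/4\geq0.246$. On $[1,1.3]$, it gives $g(x)\geq j(1)/1.3>0.243$. On $[1.3,2.85]$, the concave function $\ln2-\pi\bar\Phi(x)-0.24x$ is positive at both ends, since $\bar\Phi(1.3)<0.097$ and $\bar\Phi(2.85)<0.0025$. Finally, for $x\geq2.85$ we have $j(x)\geq j(2.85)>0.684$.
\end{proof}

The second lemma shows that $c$ is supermodular on the upper set
\[
\mathcal S=\{(a,b):\ a+b\geq5.7,\ ab\geq1\}.
\]

\begin{lem}\label{super}
For all $a,b>0$, $c_1(a,b)\geq-a^{-2}\ln(1+a/b)$. On $\mathcal S$, $c_{12}>0$ and $c_1\leq0$.
\end{lem}

\begin{proof}
Let $d=a+b$, $f_+(x)=\phi(x-a)/a$ and $f_-(x)=\phi(x+b)/b$. Put $F(s,t)=(s+t)\ln(s+t)-s\ln s-t\ln t$. Writing $J$ as entropy minus conditional entropy gives
\[
c=c^\infty-\int F(f_+,f_-)\,dx.
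\]
Gaussian decay justifies differentiating under the integral. Since $\partial_af_+=-f_+'-f_+/a$, integration by parts gives
\[
\partial_a\int F(f_+,f_-)\,dx=\int f_+\,\partial_x\ln\Big(1+\frac{f_-}{f_+}\Big)dx-\frac1a\int f_+\ln\Big(1+\frac{f_-}{f_+}\Big)dx.
\]
This is negative because $f_-/f_+$ decreases in $x$. With \eqref{derinf}, the first claim follows.

Next put $w=f_+f_-/(f_++f_-)$. Since $F_{12}=1/(s+t)$,
\begin{equation}\label{mixed}
c_{12}=\frac1{abd}-\int w(x)\Big(a-x+\frac1a\Big)\Big(x+b+\frac1b\Big)dx.
\end{equation}
The ratio $-w'/w$ is a convex combination of $x-a$ and $x+b$, and $\int w'=0$. So the mean of $x$ under the normalized weight $w$ lies in $[-b,a]$. The product of the two brackets in \eqref{mixed} is
\[
(a-x)(x+b)+\frac{a-x}b+\frac{x+b}a+\frac1{ab}.
\]
Its mean under this weight is therefore at most $d^2/4+(d^2+1)/(ab)$.

To bound the total weight, put $q=\sqrt{ab}$. For some $x_0$,
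\[
w(x)=\frac{\sqrt{f_+f_-}}{2\cosh\big((x-x_0)d/2\big)},\qquad \sqrt{f_+f_-}\leq\frac{e^{-d^2/8}}{q\sqrt{2\pi}}.
\]
Hence $\int w\leq\sqrt{\pi/2}\,e^{-d^2/8}/(qd)$, and
\[
abd\,c_{12}\geq1-\sqrt{\pi/2}\,e^{-d^2/8}\Big(\frac{qd^2}4+\frac{d^2+1}q\Big).
\]
On $\mathcal S$ we have $1\leq q\leq d/2$. The last bracket is convex in $q$, so it is at most
\[
\max\{5d^2/4+1,\ d^3/8+2d+2/d\}.
\]
Each of these two expressions, multiplied by $e^{-d^2/8}$, decreases for $d\geq5.7$. At $d=5.7$ both are below $42$, and $\sqrt{\pi/2}\,e^{-d^2/8}<0.022$. So $c_{12}>0$ on $\mathcal S$.

Finally, let $(a,b)\in\mathcal S$, $a'>a$ and $b'>b$. Supermodularity gives
\[
c(a',b)-c(a,b)\leq c(a',b')-c(a,b')\leq c^\infty(a',b').
\]
The right side tends to zero as $b'\to\infty$. Hence $c_1(a,b)\leq0$.
\end{proof}

\begin{thm}\label{high}
If $R\geq3$ bits, then
\[
\kS(R)=\min_{1/\sigma\leq\theta\leq0.6}\ \E\,J\big(\sigma|G|,\,T_\theta(\sigma|G|)\big).
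\]
\end{thm}

\begin{proof}
Here $\sigma\geq\sqrt{63}$. By exchangeability, the expectation in the theorem is the value in \eqref{kS} of the coupling $\sigma B=T_\theta(\sigma A)$. It suffices to find $\theta\in[1/\sigma,0.6]$ and a bounded function $\psi$ such that
\begin{equation}\label{cert}
\psi(a)+\psi(b)\leq c(a,b)\quad\text{for all }a,b>0,\quad\text{with equality if }b=T_\theta(a).
\end{equation}
Indeed, every coupling then has $\E\,c(\sigma A,\sigma B)\geq2\E\psi(\sigma A)$, and this coupling attains the bound.

\emph{Choice of $\theta$.} Let $1/\sigma\leq\theta\leq0.6$. On $(\theta,\infty)$, the map $T_\theta$ has the fixed point $\mu=(\theta^2+2\sigma^2\ln2)^{1/2}$, which lies in $[\sigma,1.2\sigma]$. Each point of this part of the graph has one coordinate at least $\sigma$ and the other at least $1/\sigma$, so it lies in $\mathcal S$. By Lemma \ref{super}, the function
\[
\Psi_\theta(a)=g(\mu)+\int_\mu^ac_1(x,T_\theta(x))\,dx
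\]
is nonincreasing. For $\theta<x\leq\mu$, the absolute value of the integrand is at most
\begin{equation}\label{slope}
\min\Big\{\frac{\ln2}{x^2},\ \frac1{xT_\theta(x)}\Big\}.
\end{equation}
So $\Psi_\theta(\theta)$ is finite, and it is continuous in $\theta$ by dominated convergence.

At $\theta=1/\sigma$, Lemma \ref{diag}(c) gives
\[
\Psi_\theta(\theta)\geq g(\mu)\geq\frac{0.68}{1.2\sigma}>\frac1{2\sigma}\geq g(\theta).
\]
By the same lemma, there is $\theta^*\in[0.48,0.6]$ with $g(\theta^*)=0.24$. From \eqref{Ttheta} we get $e^{-T_\theta(x)^2/(2\sigma^2)}\leq x^2/(2\sigma^2)$. Thus $T_\theta(x)\geq2\sigma\sqrt{\ln(\sqrt2\sigma/x)}$ for $\theta<x\leq\sigma$. At $\theta=\theta^*$, the bound \eqref{slope} now gives
\begin{align*}
\Psi_\theta(\theta)
&\leq\frac{\ln2}\mu+\int_\sigma^\mu\frac{\ln2}{x^2}\,dx+\int_{0.48}^\sigma\frac{dx}{2\sigma x\sqrt{\ln(\sqrt2\sigma/x)}}\\
&=\frac{\ln2-\sqrt{\ln\sqrt2}+\sqrt{\ln(\sqrt2\sigma/0.48)}}\sigma
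\leq\frac{0.105+\sqrt{\ln(3\sigma)}}\sigma.
\end{align*}
The last expression decreases in $\sigma$ and is below $0.238$ at $\sigma=\sqrt{63}$. So it is less than $g(\theta^*)$. By continuity, we can fix $\theta\in(1/\sigma,\theta^*)$ with $\Psi_\theta(\theta)=g(\theta)$.

\emph{Definition of $\psi$.} Let $\psi=g$ on $(0,\theta]$ and $\psi=\Psi_\theta$ on $[\theta,\infty)$. This function is continuous, increasing up to $\theta$, and nonincreasing afterwards. Equality holds in \eqref{cert} on the graph of $T_\theta$, by the definition of $g$ and by Lemma \ref{dual}. Since $c\geq0$, it follows that $|\psi|\leq g(\theta)$.

\emph{The inequality in \eqref{cert}.} By symmetry, assume $a\geq b$. Put $d=a+b$ and $L=\max\{5.7,2/\theta\}$. There are three cases.

First let $d\leq L$. The function $\bar g(x)=g(\min\{x,\theta\})$ is concave by Lemma \ref{diag}(b), and $\psi\leq\bar g$. We claim that $g\geq g(\theta)$ on $[\theta,L/2]$. On $[\theta,0.6]$, this holds because $g$ increases. On $[0.6,2.85]$, we have $g>0.24\geq g(\theta)$. If $2.85\leq x\leq1/\theta$, then $g(x)\geq0.68\,\theta\geq g(\theta)$. So $\bar g\leq g$ on $(0,L/2]$, and Lemma \ref{diag}(a) gives
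\[
\psi(a)+\psi(b)\leq2\bar g(d/2)\leq2g(d/2)\leq c(a,b).
\]

Next let $d>L$ and $b\geq\theta$. Then $ab\geq\theta d/2\geq1$, so $(a,b)\in\mathcal S$. Lemmas \ref{dual} and \ref{super} give the inequality for $b>\theta$, and continuity extends it to $b=\theta$.

Last, let $d>L$ and $b<\theta$. Lemma \ref{diag}(a), the previous case and the monotonicity of $\psi$ on each side of $\theta$ give
\[
c(a,b)\geq c(d-\theta,\theta)\geq\psi(d-\theta)+\psi(\theta)\geq\psi(a)+\psi(b).\qedhere
\]
\end{proof}

At low rates almost all values are small, and the symmetric pairing of \cite{scp} is nearly optimal.

\begin{cor}\label{low}
For every $R>0$,
\[
0\leq\E\,j(\sigma|G|)-\kS(R)\leq\sigma e^{-1/(4\sigma^2)}.
\]
In particular, $\kS(R)=R-2R^2+O(R^3)$ as $R\to0$.
\end{cor}

\begin{proof}
The coupling $A=B$ has the value $\E\,j(\sigma|G|)=2\sigma\,\E g(\sigma A)/\sqrt{2\pi}$. By Lemma \ref{diag}(a) and (b), $c(a,b)\geq g(a)+g(b)$ when $a,b\leq1/\sqrt2$. Elsewhere this inequality fails by at most $2\sup g\leq\sqrt{2\ln2}$. Under any coupling, $(\sigma A,\sigma B)$ leaves that square with probability at most $2e^{-1/(4\sigma^2)}$. The bound follows because $2\sqrt{2\ln2}<\sqrt{2\pi}$.

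By \eqref{jlower} and $j\leq\frac12\ln(1+x^2)$, we have $j(x)=x^2/2-x^4/4+O(x^6)$ uniformly in $x>0$. So $\kS=\sigma^2/2-3\sigma^4/4+O(\sigma^6)$. Substitute $\sigma^2=e^{2R}-1$.
\end{proof}

\section{Payoff Below the Thresholds}
With jointly Gaussian auxiliaries, the best payoff under source awareness is $1-e^{-2\min(R,R_s)}$ \cite[Theorem 2]{scp}. This is at most $2R_s$. When key is scarce, spending it only on the tails of the source does better by an unbounded factor.

\begin{thm}\label{small}
There are absolute constants $C_1,C_2>0$ such that, for all $R>0$ and $0<R_s\leq\ln2$,
\[
C_1\min\Big\{R,\,R_s\ln\frac1{R_s}\Big\}\leq\PG(R,R_s)\leq\PS(R,R_s)\leq C_2\min\Big\{R,\,R_s\ln\frac1{R_s}\Big\}.
\]
For each fixed $R>0$, as $R_s\to0$,
\[
\PS(R,R_s)=(4+o(1))\,R_s\ln\frac1{R_s}.
\]
\end{thm}

\begin{proof}
For the converse, take an admissible tuple, and let $\Delta$ be the orthogonal projection $\E[\,\cdot\,|U,V]-\E[\,\cdot\,|U]$. As in \eqref{split}, $\pay\leq\|\Delta X\|_2^2$. Let $X'$ be $X$ clipped to $[-t,t]$. Pinsker's inequality, applied to $P_{X|U,V}$ and $P_{X|U}$, gives $\|\Delta X'\|_2^2\leq2t^2I(X;V|U)$. Also
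\[
\|\Delta(X-X')\|_2^2\leq2\int_0^\infty s^2\phi(t+s)\,ds\leq e^{-t^2/2}.
\]
Take $t^2=2\ln(1/R_s)$. The triangle inequality and Lemma \ref{single}(a) give
\[
\PS(R,R_s)\leq R_s\Big(1+2\sqrt{\ln(1/R_s)}\Big)^2.
\]
Together with \eqref{ceiling}, this proves both upper bounds.

For achievability, let $0<\epsilon\leq\ln2$ and $0<\delta\leq1$, and choose $t$ with $2\bar\Phi(t)=\epsilon$. Let $U$ be the indicator of $|X|>t$. If $U=0$, put $V=0$. Otherwise, let $V$ be the sign of $X$, flipped independently with probability $(1-\delta)/2$. Then $\E[X|U]=0$, and $Y=\E[X|U,V]=\delta V\,\E[X|X>t]$. With $\beta(\delta)=\ln2-h((1-\delta)/2)$, we obtain
\[
\pay\geq\epsilon\delta^2t^2,\quad r\leq h(\epsilon)+\epsilon\ln2,\quad I(X;V|U)=\epsilon\beta(\delta),\quad H(V|U)=\epsilon\ln2.
\]
The ratio $t^2/\ln(1/\epsilon)$ is continuous and positive on $(0,\ln2]$, and it tends to $2$ as $\epsilon\to0$.

First take $\delta=1$ and $\epsilon=R_s$, and write $\Lambda=R_s\ln(1/R_s)$. Then $H(V|U)\leq R_s$, $\pay\geq C_3\Lambda$ and $r\leq C_4\Lambda$, with absolute constants $C_3,C_4>0$. Use this construction with probability $\min\{1,R/(C_4\Lambda)\}$, and use constant auxiliaries otherwise. Record this independent choice in $U$. Lemma \ref{single}(b) gives the lower bound on $\PG$.

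Now fix $R$ and $\delta$, and take $\epsilon=R_s/\beta(\delta)$. For small $R_s$ we have $r\leq R$, so
\[
\PS(R,R_s)\geq\big(2\delta^2/\beta(\delta)-o(1)\big)\Lambda.
\]
Since $\beta(\delta)/\delta^2\to1/2$ as $\delta\to0$, the constant can be made arbitrarily close to $4$.
\end{proof}

\section{Numerical Evaluation}
With $u=e^{-a^2/2}$, the constant in \eqref{kappa} is
\[
\kappa=\sqrt{2/\pi}\int_0^{1/2}c^\infty(a,\tau(a))\,du.
\]
Table \ref{tab} lists some optimal pairs $\{a,-\tau(a)\}$, the entropy of the hidden sign, and the integrand. Quadrature gives $\kappa\approx0.696$ bit. No proof above depends on this decimal value.

\begin{table}[htbp]
\centering
\caption{Pairs used by the optimal scheme of Theorem \ref{general}}
\label{tab}
\begin{tabular}{l|ccccccc}
$u$&0.5&0.4&0.3&0.2&0.1&0.05&0.025\\\hline
$a$&1.177&1.354&1.552&1.794&2.146&2.448&2.716\\
$\tau(a)$&1.177&1.011&0.845&0.668&0.459&0.320&0.225\\
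entropy (bits)&1.000&0.985&0.936&0.843&0.672&0.517&0.390\\
$c^\infty(a,\tau(a))$&1.177&1.180&1.187&1.201&1.231&1.265&1.300
\end{tabular}
\end{table}

For a lopsided pair, Eve can usually guess the sign, which is why less key is needed. Her conditional mean is still zero, so the guess does not reduce her squared error. At $R=2.7$ bits, the rate used in the numerical example of \cite{scp}, a key rate of $\kappa$ attains the full payoff, about $0.976$. Jointly Gaussian auxiliaries attain about $0.619$ at the same rates.

\section{Conclusion}
We have found the least key rate that keeps Bob on the Gaussian distortion-rate curve while holding Eve to the source variance. It is the constant $\kappa$ under causal general awareness. Under causal source awareness it is the smaller value $\kS(R)$, whose supremum over $R$ is $\kappa$. So the one bit of \cite{scp} can be replaced by $\kappa$ in both scenarios, and by no smaller constant. Two questions remain. For $R<3$ bits, the formula \eqref{kS} is exact, but we have not identified its minimizing coupling. Below the thresholds, Theorem \ref{small} fixes the order of the payoff, but the exact curve is still unknown.

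\end{document}
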